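# A Short Proof that Small Ancestral Maximum Likelihood has a PTAS

Claude

*Autonomous unpublished manuscript*

## Abstract

Small Ancestral Maximum Likelihood asks for the most likely ancestral sequences on a given binary phylogenetic tree whose edge lengths are unknown. Elias and Tuller proved that the negative log-likelihood admits a polynomial time approximation scheme (PTAS) in the Cavender-Farris-Neyman and Jukes-Cantor models. Their scheme divides the tree into small parts, tries all ways of placing descendant leaf sequences on the boundaries, and combines the results by dynamic programming.

We give a short, self-contained proof that needs neither the search over boundaries nor dynamic programming. The boundary sequences can be chosen from the shape of the tree alone, and the parts are then independent. For every fixed alphabet and fixed integer $t\ge1$, the resulting algorithm has ratio $1+2/t$. On $n$ sequences of length $m$ it performs $O(nm)$ arithmetic operations on numbers of polynomial length, with a hidden constant that is triply exponential in $t$.

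## 1 Introduction

The genomes of extinct ancestors usually have to be inferred from those of their living descendants. Ancestral Maximum Likelihood (AML), proposed by Barry and Hartigan (1987), selects the ancestral sequences and edge lengths that together make the whole history most probable. If the tree and its edge lengths are both supplied, the sequences can be found in polynomial time (Pupko *et al.* (2000)). If neither is supplied, the problem is NP-hard (Addario-Berry *et al.* (2004)). This paper concerns the case in between, Small AML, where only the tree is supplied.

Elias and Tuller (2007, Theorem 4.8) showed that Small AML has a PTAS by adapting the tree alignment scheme of Wang *et al.* (1996). The argument starts from an optimal solution and, on every $t$-th level, replaces each ancestral sequence by that of a *closest* descendant leaf. Which leaf is closest depends on the optimal solution, so the algorithm has to search for it. Each part of the tree is solved for every choice of boundary leaves, and a dynamic program makes the choices agree. The degree of the resulting time bound is exponential in $t$.

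Later work has kept this search. Wang and Gusfield (1997) and Wang *et al.* (2000) improved the ratio and running time for tree alignment by optimizing over a restricted family of choices, the uniform liftings. The shortest treatment we know of is in the recent PTAS of Foroughmand-Araabi and Goliaei (2026) for Small ML, where ancestral states are summed out. Their Section 3.2 bounds the replacement cost in a few lines, and the bound applies to AML as well. It too uses closest descendant leaves, and their algorithm again runs a dynamic program over tuples of boundary sequences.

Our observation is that there is no need to search. We assign one leaf to each internal vertex without looking at any sequence, and insert its sequence on the edge above the vertex on every $t$-th level. The tree falls apart into independent instances of constant size. Closest leaves, the enumeration of boundary labels, and the dynamic program all disappear, and the analysis becomes one comparison between two cost functions (Lemma 4.2).

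The tools that remain are known. Edge-disjoint paths from internal vertices to leaves appear in the analysis of Wang *et al.* (1996, Lemma 5). Du *et al.* (1991) and Borchers and Du (1997) cut an optimal Steiner tree at periodic levels and attach the cut points to leaves along such paths, to prove that good trees with small components exist. Our construction is close to theirs, and because our tree is given, it can be run as an algorithm. Taking the best of $t$ periodic cuts is the shifting technique (see Baker (1994)). The exact algorithm for small trees is that of Elias and Tuller (2007). Everything we use is proved below.

Section 2 defines the problem. Section 3 proves two basic properties of the likelihood, and Section 4 presents the scheme and its analysis. Section 5 treats larger alphabets, and Section 6 concludes.

## 2 Preliminaries

Until Section 5, all sequences belong to $\{0,1\}^m$. We write $x[j]$ for the symbol of $x$ at site $j$.

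### Phylogeny

A *phylogenetic tree* is a tree $T$ with $n\ge3$ leaves in which every internal vertex has degree three, together with a sequence $\lambda(l)$ for each leaf $l$. Different leaves may carry the same sequence. The tree has $n-2$ internal vertices. A *full labelling* $\mu$ assigns a sequence to every vertex and agrees with $\lambda$ on the leaves.

### Likelihood

In the Cavender-Farris-Neyman model, each edge has a mutation probability $p\in[0,\frac12]$, shared by all sites, and the sites evolve independently. For symbols $a,b$, let $K_p(a,b)$ be $1-p$ if $a=b$ and $p$ otherwise. The likelihood of an edge whose ends are labelled $x$ and $y$ is

$$L(x,y)=\max_{0\le p\le 1/2}\ \prod_{j=1}^m K_p(x[j],y[j]).$$

If $x$ and $y$ differ in $h$ sites, the product is $p^h(1-p)^{m-h}$, and the maximum is attained at $p=\min(h/m,\frac12)$. Requiring $p<\frac12$ and taking a supremum gives the same value.

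Put $d(x,y)=-\log L(x,y)$. This function is finite, nonnegative and symmetric. The likelihood and the *cost* of a full labelling are

$$L(T,\mu)=\prod_{uv\in E(T)}L(\mu(u),\mu(v)),\qquad \operatorname{cost}(\mu)=-\log L(T,\mu)=\sum_{uv\in E(T)}d(\mu(u),\mu(v)).$$

*Small AML* is the problem of finding a full labelling of minimum cost, given $(T,\lambda)$.

Logarithms occur only in the analysis. Our algorithms compare the likelihoods themselves, which are rational numbers of $O(nm\log(2m))$ bits. One such likelihood is computed exactly with $O(nm)$ arithmetic operations.

### PTAS

A PTAS for Small AML takes a rational $\varepsilon>0$ and returns a full labelling of cost at most $1+\varepsilon$ times the minimum. Its running time must be polynomial for each fixed $\varepsilon$.

## 3 The Triangle Inequality and Equal Evolution

We need two facts about the model. The first is the triangle inequality, which is known (see Alon *et al.* (2010) and Foroughmand-Araabi and Goliaei (2026)). It can be checked one site at a time.

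**Lemma 3.1 (Triangle Inequality).** *For all sequences $x,y,z$ we have $d(x,z)\le d(x,y)+d(y,z)$.*

*Proof.* Let $p$ and $q$ attain $L(x,y)$ and $L(y,z)$, respectively. The claim is symmetric in $x$ and $z$, so assume $p\ge q$. For all symbols $a,b,b'$,

$$K_p(a,b')\ \ge\ K_p(a,b)\,K_q(b,b'). \tag{1}$$

If $b=b'$, this holds because $K_q\le1$. If $b\ne b'$, the right side is at most $q$ and the left side is at least $p$. Multiplying (1) over the sites gives $L(x,z)\ge L(x,y)L(y,z)$. $\square$

The second fact is that small trees can be solved exactly, because sites that look alike at the leaves may be given the same history. This is the equal evolution idea of Elias and Tuller (2007). The short argument below is that of Mossel *et al.* (2009, Proposition 1).

**Lemma 3.2 (Small Trees).** *Small AML on a tree with $k$ leaves can be solved exactly with $2^{2^{O(k)}}m$ arithmetic operations.*

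*Proof.* A *rule* is a map $\varphi:\{0,1\}^k\to\{0,1\}^{k-2}$ from the symbols at the leaves to symbols for the internal vertices. Applying a rule at every site gives a full labelling. We try all $2^{(k-2)2^k}$ rules and keep the most likely result.

To see that some rule is optimal, fix the mutation probabilities of an optimal solution. With these fixed, the likelihood of a labelling has the form $\prod_j F(a_j,b_j)$, where $a_j$ and $b_j$ list the leaf symbols and the internal symbols at site $j$, and $F\ge0$ does not depend on $j$. Let $\varphi(a)$ maximize $F(a,\cdot)$. This rule maximizes every factor, so its labelling is at least as likely as the optimal one. $\square$

## 4 A Polynomial Time Approximation Scheme for Small AML

Root $T$ at any leaf, and let the *depth* of a vertex be the number of edges between it and the root. Each internal vertex now has a parent and two children. Call one child *left* and the other *right*, arbitrarily.

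### 4.1 One Leaf for Each Internal Vertex

For an internal vertex $v$, let $P(v)$ be the path that steps from $v$ to its left child and then follows right children until it reaches a leaf. Let $z_v$ be the sequence at that leaf.

**Lemma 4.1.** *Every full labelling $\mu$ satisfies*

$$\sum_{v\text{ internal}} d(\mu(v),z_v)\le\operatorname{cost}(\mu).$$

*Proof.* By the triangle inequality, $d(\mu(v),z_v)$ is at most the total cost of the edges of $P(v)$. These paths are edge-disjoint. Indeed, $v$ can be recovered from any edge of $P(v)$: start at the lower end of the edge and climb until the first step from a left child to its parent. That parent is $v$. $\square$

### 4.2 Cutting the Tree

Fix an integer $t\ge1$. For $i=0,\dots,t-1$, let $V_i$ be the set of internal vertices whose depth is congruent to $i$ modulo $t$. Form a tree $T_i$ by subdividing the edge between each $v\in V_i$ and its parent $u$, and give the new vertex the fixed label $z_v$:

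```
u ------------- v      becomes      u ---- [z_v] ---- v
```

The unlabelled vertices of $T_i$ are exactly the internal vertices of $T$. A full labelling $\mu$ of $T$ therefore also labels $T_i$. Let $\operatorname{cost}_i(\mu)$ be the sum of $d$ over the edges of $T_i$.

**Lemma 4.2.** *Every full labelling $\mu$ satisfies*

$$\operatorname{cost}(\mu)\ \le\ \min_i\operatorname{cost}_i(\mu)\ \le\ \Big(1+\frac2t\Big)\operatorname{cost}(\mu).$$

*Proof.* Subdividing the edge between $v$ and its parent $u$ changes the cost by

$$d(\mu(u),z_v)+d(z_v,\mu(v))-d(\mu(u),\mu(v)).$$

By the triangle inequality, this lies between $0$ and $2d(\mu(v),z_v)$. The lower bound gives the left inequality. Each internal vertex belongs to exactly one $V_i$, so by Lemma 4.1 the increases in all $t$ trees add up to at most $2\operatorname{cost}(\mu)$. In one of the trees the increase is at most a $1/t$ fraction of this. $\square$

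The gain is that $\operatorname{cost}_i$ is easy to minimize. A *piece* of $T_i$ is a connected component of its unlabelled vertices, together with the incident edges and their labelled ends. Such a component spans at most $t$ consecutive depths, since only its top vertex can belong to $V_i$. It therefore has at most $2^t-1$ vertices, each of degree three in the piece. Thus a piece is a phylogenetic tree with at most $2^t+1$ leaves.

Different pieces share no edge and no unlabelled vertex, and an edge outside all pieces has fixed labels at both ends. Hence solving each piece on its own minimizes $\operatorname{cost}_i$.

### 4.3 The Algorithm

**CutAML**

Input: $T,\lambda,t$.

1. For $i=0,\dots,t-1$, solve each piece of $T_i$ by Lemma 3.2. Let $\mu_i$ be the resulting full labelling of $T$.
2. Return the $\mu_i$ with the largest likelihood $L(T,\mu_i)$.

**Theorem 4.3.** *Small AML on binary trees in the Cavender-Farris-Neyman model has a PTAS. For each fixed $t\ge1$, CutAML returns a full labelling of cost at most $1+2/t$ times the minimum, using $O(nm)$ arithmetic operations on numbers of polynomial length.*

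*Proof.* Let $\lambda^*$ be an optimal labelling, and choose $i$ to minimize $\operatorname{cost}_i(\lambda^*)$. Since $\mu_i$ minimizes $\operatorname{cost}_i$, Lemma 4.2 gives

$$\operatorname{cost}(\mu_i)\ \le\ \operatorname{cost}_i(\mu_i)\ \le\ \operatorname{cost}_i(\lambda^*)\ \le\ \Big(1+\frac2t\Big)\operatorname{cost}(\lambda^*).$$

The returned labelling is at least as good as $\mu_i$.

The paths $P(v)$ are edge-disjoint, so following all of them takes $O(n)$ steps. The algorithm then solves at most $tn$ pieces, each with at most $2^t+1$ leaves, and evaluates $t$ labellings. By Lemma 3.2 this takes $f(t)\,nm$ operations, where $f$ is triply exponential in $t$. Taking $t=\lceil2/\varepsilon\rceil$ gives the PTAS. $\square$

## 5 Extending the Result to the Jukes-Cantor Model

Elias and Tuller (2007) also state their result for the Jukes-Cantor model on $c$ symbols. Here $K_p(a,b)$ is $1-p$ if $a=b$ and $p/(c-1)$ otherwise. We let $p$ range over $[0,\beta]$ and define $L$, $d$ and the cost as before. The usual choice is $\beta=(c-1)/c$. We also allow smaller bounds, as well as $\beta=1$, which is the convention of always taking $p=h/m$.

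**Theorem 5.1.** *Fix an integer $c\ge2$ and a rational $\beta$ such that $0<\beta\le(c-1)/c$ or $\beta=1$. Then Theorem 4.3 holds in the Jukes-Cantor model on $c$ symbols with mutation probabilities in $[0,\beta]$.*

*Proof.* The best probability for an edge is $\min(h/m,\beta)$, so likelihoods are still rational numbers of polynomial length. Section 4 otherwise depends on the model only through Lemmas 3.1 and 3.2. The proof of Lemma 3.2 is unchanged, with $c^{(k-2)c^k}$ rules.

For Lemma 3.1, suppose first that $\beta\le(c-1)/c$. Every value of $K_p$ is then at least $p/(c-1)$. When $b\ne b'$, the right side of (1) is at most $q/(c-1)$, so (1) holds as before.

If $\beta=1$, we compose the two channels, as in Foroughmand-Araabi and Goliaei (2026, Lemma 4). The matrix product $K_pK_q$ is stochastic and has equal off-diagonal entries, so it equals $K_r$ for some $r\in[0,1]$. Keeping one term of the product gives $K_r(a,b')\ge K_p(a,b)K_q(b,b')$. Multiplying over the sites again yields $L(x,z)\ge L(x,y)L(y,z)$. $\square$

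## 6 Concluding Remarks and Future Research

The PTAS for Small AML follows from the triangle inequality, exhaustive search on small trees, and $t$ ways of cutting the tree that are fixed by its shape. The argument of Section 4 applies to labelling a given binary tree in any metric space in which instances of constant size can be solved exactly.

The dependence on $t$ makes the scheme impractical at high accuracy. Almost all of it comes from Lemma 3.2, so a faster exact algorithm for small trees would improve the scheme directly. It would also be interesting to see whether fixing the leaves in advance similarly simplifies the scheme for Small ML.
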